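# LLI-DPFL: Min-Max Optimal Differentially Private Federated Learning with Langevin Local Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Differentially Private Federated Learning (DPFL), clients take noisy gradient steps between communication rounds. Every step spends privacy budget, and rounds are limited too. We determine, up to logarithmic factors, the best convex optimization error achievable in high dimension under these two constraints. The result covers all algorithms built from such noisy gradients, however they adapt the number of local iterations, the step sizes, the noise levels and the participation of clients.

The answer differs from the known min-max rate for general gradient noise, which is attained either without local iterations or without collaboration. Privacy noise is Gaussian, so a local run is a Langevin sampler. Its mean gives the gradient of a smooth convex surrogate, which the server can minimize at an accelerated rate. We call the resulting algorithm DPFL with Langevin Local Iterations (LLI-DPFL). For $N$ clients with IID data it attains the optimal private excess risk in about $\sqrt N$ rounds, whatever the smoothness of the loss.

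## I. Introduction

Federated learning trains a shared model while the data stay with the clients [2]. To protect individual records from the server, clients usually train with differentially private stochastic gradient descent (DPSGD) [3]. DPSGD clips gradients and adds Gaussian noise at every iteration. Its privacy guarantee holds for any loss function.

Ling et al. [1] asked how to use local DPSGD iterations when both the privacy budget and the number of rounds are limited. Their algorithm, ALI-DPFL, chooses the number $\tau$ of local iterations by minimizing an upper bound for federated averaging. This leaves open what error the two resources allow, and whether local iterations help the best algorithm at all.

The non-private theory suggests that they help little. Consider $N$ clients with a common $L$-smooth convex objective whose minimizer has norm at most $D$. Each client makes $\tau$ gradient queries of variance $\sigma^2$ in each of $R$ rounds. Woodworth et al. [4] proved that, up to logarithms and the trivial bound $LD^2$, the min-max error is
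$$\frac{LD^2}{\tau^2R^2}+\frac{\sigma D}{\sqrt{N\tau R}}+\min\Big\{\frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt{\tau R}}\Big\}.\tag{1}$$
This rate is attained by the better of accelerated minibatch SGD and a single client working alone.

We show that this dichotomy fails for the noise that privacy requires. With Gaussian noise and enough local iterations, the term $\sigma D/\sqrt{\tau R}$ improves to $\sigma D/(\sqrt\tau\,R)$, and no further. Our contributions are:

1. We determine the min-max error of DPSGD-based federated learning as a function of privacy budget, rounds, number of clients, smoothness and heterogeneity (Theorem 1). The lower bound allows arbitrary adaptivity and loses no logarithms.
2. We give the algorithm LLI-DPFL, which attains the new branch of this rate (Theorem 2). On IID data with non-smooth losses, it improves the round bound of [6] by a factor $\min\{\sqrt n,\epsilon n/\sqrt d\}$, up to logarithms. Here $n$ is the number of records per client and $d$ is the dimension (Corollary 1).
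3. We prove a polynomial separation between Gaussian noise and general noise of the same variance, on the same function class (Theorem 4).

Section II discusses earlier work and Section III fixes the model. Section IV presents the rate, the algorithm and its privacy guarantee. Section V compares the results with previous rates, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. DPFL

Lowy and Razaviyayn [5] found the optimal excess risk under sample-level privacy with an untrusted server, without a limit on rounds. Gao et al. [6] attained it in fewer rounds and for arbitrarily heterogeneous clients. They asked for a rigorous communication lower bound for private algorithms on Lipschitz losses. We give one for DPSGD-based algorithms. Auddy et al. [7] prove statistical lower bounds for multi-round private estimation. Menart and Nikolov [8] bound the number of private gradient queries in the central model.

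### B. Local iterations in FL

Wang et al. [9] and Ling et al. [1] adapt $\tau$ using upper bounds. Sharp analyses of federated averaging itself appear in [10], [11]. The closest result to ours is (1), whose hard oracle is far from Gaussian. Novoselov et al. [12] study how the oracle model changes the min-max rate under interpolation.

Several of our ingredients are known. The surrogate is the *local entropy* of Entropy-SGD and its distributed version Parle [13], [14], which already combine an inner Langevin loop with outer momentum. The proximal term is that of FedProx [15]. We use the Langevin analysis of [16], the accelerated method of [17], and a final phase modelled on localization [18]. The hard functions build on Nemirovski's function [19], the wall of Bubeck et al. [20], the odd–even chain of [21], and randomly rotated flat regions [22].

To our knowledge, the min-max rate is new, as is the fact that this algorithmic template beats (1). The matching lower bound must also handle a difficulty absent from the constructions above: Gaussian answers partly reveal the next hidden direction within a round.

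## III. Preliminaries

**Table I: Summary of main notations**

| Symbol | Meaning |
|---|---|
| $N,\ n,\ d$ | Number of clients, records per client, dimension |
| $R,\ \tau$ | Number of rounds, local iterations in a round |
| $Q$ | Maximum total local iterations of a client |
| $C,\ L,\ D,\ \zeta$ | Clipping bound, smoothness, radius, heterogeneity |
| $\sigma^2$ | Total noise variance of one iteration |
| $S$ | Noise level of one iteration that spends the whole budget |

Norms are Euclidean, and the variance of a random vector is the trace of its covariance. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

### A. Differential privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$$
for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ by replacing one record.

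We require this of the entire sequence of messages of each client.

### B. Differentially private stochastic gradient descent

Client $i$ holds a dataset $\mathcal D_i$ and has loss $F_i(x)=\frac1n\sum_{z\in\mathcal D_i}f(x;z)$. A *query* at a point $x$ with noise level $\sigma$ returns
$$\frac1n\sum_{z\in\mathcal D_i}\frac{\nabla f(x;z)}{\max\{1,\|\nabla f(x;z)\|/C\}}+\xi,\qquad \xi\sim\mathcal N\Big(0,\frac{\sigma^2}{d}I\Big),\tag{2}$$
with fresh noise. One local iteration makes one query.

### C. Federated learning with differential privacy

The goal is to minimize $F=\frac1N\sum_iF_i$. The *error* of an output $\hat w\in\mathbb R^d$ is $\mathbb EF(\hat w)-F^*$, where $F^*=\min F$.

**Definition 2.** A *DPSGD-based algorithm* has $R$ rounds. In each round the server broadcasts a message, and every client makes any number of queries and uploads a message. The server then outputs $\hat w$. All choices are arbitrary randomized functions of what the party has seen, but the losses are seen only through (2). Whatever the answers, each client makes at most $Q$ queries in total, and their noise levels satisfy
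$$\sum_t\sigma_t^{-2}\le S^{-2}.\tag{3}$$

Condition (3) is the privacy budget. Theorem 3 shows that it gives $(\epsilon,\delta)$-DP when
$$S=\frac{4C\sqrt{d\ln(1/\delta)}}{\epsilon n}.\tag{4}$$

Definition 2 includes momentum, control variates, client selection, adaptive budget allocation, and every rule that computes $\tau$ from noisy gradients. It excludes access to unperturbed gradients. Such access occurs in output perturbation and in the curvature estimate of [1] as written.

## IV. LLI-DPFL Algorithm

We first state the min-max rate and prove the two lemmas that suggest the algorithm. We then describe the algorithm and prove its privacy.

### A. Motivation: Convergence Analysis of DPFL

**Assumption 1.** Each $F_i$ is convex and $L$-smooth on $\mathbb R^d$. We allow $L=\infty$, in which case only differentiability is required.

**Assumption 2.** $\|\nabla f(x;z)\|\le C$ for all $x,z$. A query therefore returns $\nabla F_i(x)+\xi$.

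**Assumption 3.** $F$ has a minimizer $w^*$ with $\|w^*\|\le D$.

**Assumption 4.** $\frac1N\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$. Without loss of generality $\zeta\le C$.

**Theorem 1.** *Let $\bar S=\sqrt{S\min\{S,C\}}$ and*
$$\Phi=\min\Big\{\frac{SD}{\sqrt N},\,CD,\,LD^2\Big\}+\min\Big\{\frac{LD^2}{R^2},\ \frac{CD}{\sqrt R},\ \frac{(\zeta+\bar S)D}{R}\Big\}.\tag{5}$$
*Put $\Lambda=\lceil2\log_2(2NR(1+C/S))\rceil$ and $\tau_0=\lceil N(R+C^2/S^2)\rceil+6\Lambda$.*

*(a) If $R\ge2\Lambda$ and $Q\ge7R\tau_0$, some DPSGD-based algorithm has error $\lesssim\Lambda^{3/2}\Phi$ under Assumptions 1–4, in every dimension.*

*(b) There is a universal constant $c_0$ such that, if $N\ge2$ and $d\ge c_0R^3\ln(2NQR)$, every DPSGD-based algorithm has error $\gtrsim\Phi$ on some instance satisfying Assumptions 1–4.*

*Proof Sketch:* The branches $LD^2/R^2$ and $CD/\sqrt R$ are attained with $\tau=1$. For the third branch, Lemmas 1 and 2 show that a local run estimates the gradient of a $\lambda$-smooth convex surrogate. The surrogate's bias is about $(\zeta+\bar S)^2/\lambda$, and we balance it against the accelerated rate $\lambda D^2/R^2$.

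For (b), we hide a sequence of directions behind a wall. Within one round a client can estimate the next direction only weakly. If it moves far enough along that estimate to expose another direction, the estimation error takes it into the wall. The complete proofs are in Appendices A and B.

Fix $\lambda,s>0$ and put $\theta=s^2/(\lambda d)$. For $y\in\mathbb R^d$ define
$$U_i(x)=F_i(x)+\tfrac\lambda2\|x-y\|^2,\qquad \pi_{i,y}\propto e^{-U_i/\theta},$$
$$H_i(y)=-\theta\ln\mathbb E\,e^{-F_i(y+\Xi)/\theta},\qquad \Xi\sim\mathcal N\big(0,\tfrac\theta\lambda I\big).$$
Let $H=\frac1N\sum_iH_i$. Let $M_\lambda(y)=\min_x\{F(x)+\frac\lambda2\|x-y\|^2\}$ be the Moreau envelope of $F$. If $u$ attains this minimum, then $\nabla M_\lambda(y)=\lambda(y-u)$. Finally set
$$b=s\min\{s,C\}\big(1+\ln_+(C/s)\big),\qquad Z=\zeta+\sqrt{2b}.\tag{6}$$

**Lemma 1.** *(i) Each $H_i$ is convex, $C$-Lipschitz and $\lambda$-smooth. If $X\sim\pi_{i,y}$, then $\lambda(y-X)$ has mean $\nabla H_i(y)$ and variance at most $s^2$.*

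*(ii) Everywhere, $|H-M_\lambda|\le Z^2/(2\lambda)$ and $\frac1N\sum_i\|\nabla H_i-\nabla M_\lambda\|^2\le Z^2$.*

*Proof:* (i) The Lipschitz bound is inherited from $F_i$. A convolution of log-concave functions is log-concave [23], so $H_i$ is convex. Differentiating under the integral gives
$$\nabla H_i(y)=\lambda(y-\mathbb EX),\qquad\nabla^2H_i(y)=\lambda I-\frac{\lambda^2}{\theta}\operatorname{Cov}(X).$$
The Hessian is at most $\lambda I$. It is also positive semidefinite, so $\lambda^2\operatorname{tr}\operatorname{Cov}(X)\le\lambda\theta d=s^2$.

(ii) Let $u_i$ minimize $U_i$ and put $M_i(y)=U_i(u_i)$. Then $U_i(u_i+z)=M_i(y)+\frac\lambda2\|z\|^2+\Delta(z)$, where
$$\Delta(z)=F_i(u_i+z)-F_i(u_i)-\langle\nabla F_i(u_i),z\rangle\ge0.$$
Hence $H_i(y)-M_i(y)=-\theta\ln\mathbb Ee^{-\Delta(\Xi)/\theta}\ge0$.

For $0<q\le1$, the density of $\Xi$ is at least $q^d$ times the density of $q\Xi$. Jensen's inequality and $\mathbb E\|\Xi\|\le s/\lambda$ then give
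$$H_i(y)-M_i(y)\le\theta d\ln\frac1q+\mathbb E\Delta(q\Xi)\le\frac{s^2\ln(1/q)+Cqs}{\lambda}.$$
With $q=\min\{1,s/C\}$ we obtain $0\le H_i-M_i\le b/\lambda$.

Since $H_i$ is $\lambda$-smooth and $M_i$ is convex, $\varphi=H_i-M_i$ satisfies
$$0\le\varphi\big(y-\nabla\varphi(y)/\lambda\big)\le\varphi(y)-\|\nabla\varphi(y)\|^2/(2\lambda).$$
Thus $\|\nabla H_i-\nabla M_i\|\le\sqrt{2b}$.

Let $u$ attain $M_\lambda(y)$. Then $\nabla U_i(u)=\nabla F_i(u)-\nabla F(u)$; call its norm $\zeta_i$. Strong convexity of $U_i$ gives
$$\|\nabla M_i(y)-\nabla M_\lambda(y)\|=\lambda\|u_i-u\|\le\zeta_i,\qquad 0\le U_i(u)-M_i(y)\le\frac{\zeta_i^2}{2\lambda}.$$
The average of $U_i(u)$ is $M_\lambda(y)$, and the average of $\zeta_i^2$ is at most $\zeta^2$. Both claims follow. ∎

Now consider local DPSGD with a proximal term:
$$x_0=y,\qquad x_{t+1}=x_t-\eta\big(\nabla F_i(x_t)+\xi_t+\lambda(x_t-y)\big).\tag{7}$$
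Write $W_2$ for the Wasserstein distance between laws.

**Lemma 2.** *Suppose $\nu=\eta\lambda\le1$ and $s^2=\nu\sigma^2/2$. Then*
$$\lambda W_2(x_\tau,\pi_{i,y})\le\mu:=2(C+s)\big(e^{-\nu\tau/6}+3\sqrt\nu\big).$$
*In particular, $\lambda(y-x_\tau)$ has mean within $\mu$ of $\nabla H_i(y)$ and variance at most $(s+\mu)^2$.*

*Proof:* Let $\mathcal H(P)=\int P\ln P$. We use the heat-flow inequality [16, Lemma 5]. If $P$ and $\pi$ have finite second moments, $\mathcal H(\pi)<\infty$ and $P'=P*\mathcal N(0,2\gamma I)$, then
$$W_2^2(P',\pi)\le W_2^2(P,\pi)-2\gamma\big(\mathcal H(P')-\mathcal H(\pi)\big).\tag{8}$$

Unrolling (7) gives
$$\lambda(y-x_t)=\sum_{j<t}\nu(1-\nu)^{t-1-j}\big(\nabla F_i(x_j)+\xi_j\big).$$
Its root mean square norm is at most $C+\sqrt\nu\sigma=C+\sqrt2s$. So $\mathbb E\|\nabla U_i(x_t)\|^2\le K^2$ with $K=2(C+s)$.

Write $\pi=\pi_{i,y}$ and $x_t^+=x_t-\eta\nabla U_i(x_t)$. Let $V_t=W_2^2(x_t,\pi)$ and $V_t^+=W_2^2(x_t^+,\pi)$. Coupling $x_t$ optimally with $\pi$ and using strong convexity,
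$$V_t^+\le(1-\nu)V_t-2\eta\big(\mathbb EU_i(x_t)-\mathbb E_\pi U_i\big)+\eta^2K^2.$$
The noise $\eta\xi_{t-1}$ has covariance $2\eta\theta I$. So for $t\ge1$, (8) gives
$$V_t\le V_{t-1}^+-2\eta\theta\big(\mathcal H(x_t)-\mathcal H(\pi)\big).$$
The energy and entropy terms add up to $-2\eta\theta\,\mathrm{KL}(x_t\|\pi)\le0$. Therefore
$$V_t^+\le V_{t-1}^+-\nu V_t+\eta^2K^2.$$
Also $V_t^+\le2V_t+2\eta^2K^2$, so $(1+\nu/2)V_t^+\le V_{t-1}^++2\eta^2K^2$. Iterating,
$$V_\tau^+\le e^{-\nu\tau/3}V_0^++4\eta^2K^2/\nu.$$
Lemma 1(i) gives $\lambda\sqrt{V_0^+}\le2C+s\le K$. The claim follows from $\sqrt{V_\tau}\le\sqrt{V_\tau^+}+\eta K$. ∎

### B. Overview

One communication round is a call $\mathrm{Round}(y,\lambda)$. It depends on a cohort size $m$, an integer $\Lambda$, and the participation limit $k=\lceil6mR/N\rceil+\Lambda$.

- **Step 1:** The server draws $m$ distinct clients uniformly at random and sends them $(y,\lambda)$.
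- **Step 2:** A client that has already been drawn $k$ times is *exhausted* and uploads $0$. Every other drawn client runs $\tau$ iterations of (7) with $\eta=6\Lambda/(\lambda\tau)$ and uploads $\lambda(y-x_\tau)$.
- **Step 3:** The call returns the average of the $m$ uploads.

### C. Our Algorithm

Let $\Pi$ be the projection onto the ball of radius $D$.

> **Algorithm 1: LLI-DPFL**
>
> **Input:** $R,\Lambda,m,\tau,\sigma,\lambda$.
>
> 1. Set $w_0=z_0=0$.
> 2. For $r=1,\dots,R-\Lambda$, with $\alpha_r=2/(r+1)$ and $\gamma_r=r/(4\lambda)$:
>    - $y_r=(1-\alpha_r)w_{r-1}+\alpha_rz_{r-1}$;
>    - $z_r=\Pi\big(z_{r-1}-\gamma_r\,\mathrm{Round}(y_r,\lambda)\big)$;
>    - $w_r=(1-\alpha_r)w_{r-1}+\alpha_rz_r$.
> 3. Set $w=w_{R-\Lambda}$. For $j=0,\dots,\Lambda-1$, update $w\leftarrow w-\mathrm{Round}(w,2^j\lambda)/(2^j\lambda)$.
> 4. Return $w$.

Line 2 minimizes the surrogate $H$. Line 3 converts a good point for the surrogate into a good point for $F$.

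**Theorem 2.** *Let $\Lambda\ge1$ be any integer. Suppose $R\ge2\Lambda$, $\tau\ge6\Lambda$ and $\min\{N,R\}\le m\le N$. Put $s=\sigma\sqrt{3\Lambda/\tau}$, define $Z$ by (6), and let*
$$h=\frac ZR+\frac s{\sqrt{mR}}+(C+s)\Big(2^{-\Lambda/2}+\sqrt{\Lambda/\tau}\Big).\tag{9}$$
*Under Assumptions 1–4, Algorithm 1 with $\lambda=R^2h/D$ has error $\lesssim hD$.*

The proof is in Appendix A.

### D. Privacy Analysis

**Theorem 3.** *Let $\epsilon\le2\ln(1/\delta)$ and define $S$ by (4). In any DPSGD-based algorithm, the messages of each client are $(\epsilon,\delta)$-DP, for every loss function. Algorithm 1 satisfies (3) when $\sigma^2=k\tau S^2$.*

*Proof:* A query is a Gaussian mechanism of sensitivity $2C/n$. Its Rényi privacy cost at order $\alpha$ is $2\alpha C^2d/(n^2\sigma_t^2)$ [24]. Adaptively chosen Rényi costs compose to any bound that their sum always obeys [25]. By (3) and (4), the total cost is at most $\alpha\epsilon^2/(8\ln(1/\delta))$.

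Conversion to approximate DP adds $\ln(1/\delta)/(\alpha-1)$ [24]. With $\alpha=1+2\ln(1/\delta)/\epsilon$ the sum is at most $\epsilon$. In Algorithm 1 a client makes at most $k\tau$ queries, which gives the last claim. ∎

## V. Comparison with Previous Rates

This paper is theoretical, so the comparisons below are between proved rates.

### A. The optimal use of local iterations

Theorem 1 gives a worst-case answer to the question of [1]. If
$$\min\{LD/R^2,\ C/\sqrt R\}\le(\zeta+\bar S)/R,$$
then $\tau=1$ with full participation is optimal. Otherwise long local runs with server momentum are optimal. In that case, when $R\le\sqrt N$, each client takes part about once. Both designs are fixed in advance, and no adaptive rule improves on them by more than a logarithmic factor.

For example, suppose $\zeta\le S\le C$ and $S\le LD\sqrt N$. Then the number of rounds needed for error $\tilde O(SD/\sqrt N)$ is
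$$\tilde\Theta\Big(\min\Big\{\sqrt N,\ \big(LD\sqrt N/S\big)^{1/2}\Big\}\Big).$$

### B. IID data

**Corollary 1.** *Let all records be IID, and let every $f(\cdot;z)$ be convex, differentiable and $C$-Lipschitz. Suppose the population risk has a minimizer of norm at most $D$. Take $S$ from Theorem 3 and $\Lambda$ from Theorem 1, and suppose $R=\lfloor\sqrt N\rfloor\ge2\Lambda$. Then Algorithm 1, run with disjoint cohorts of size $m=R$, is $(\epsilon,\delta)$-DP and has excess population risk*
$$\tilde O\Big(\frac{CD}{\sqrt{Nn}}+\frac{CD\sqrt{d\ln(1/\delta)}}{\epsilon n\sqrt N}\Big).$$

*Proof:* Take $\tau=\tau_0$ and $\sigma^2=\tau S^2$. Each client is used at most once, so (3) holds.

Let $F$ be the population risk, and replace every average over $i$ by the expectation over a fresh client. Assumption 4 then holds at each fixed point with $\zeta=C/\sqrt n$, and Lemma 1 is unchanged. Each cohort is independent of the past, so (10) in Appendix A holds with no exhausted clients. The rest of the proof of Theorem 2 is unchanged. Substitute $s=\sqrt{3\Lambda}\,S$ in (9). ∎

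This is the optimal risk of [5], [6]. For non-smooth losses, [6] uses $\tilde O(\sqrt N\min\{\sqrt n,\epsilon n/\sqrt d\})$ rounds, though it also allows arbitrary heterogeneity.

### C. Gaussian noise against general noise

**Theorem 4.** *Let $R$ and then $d$ be sufficiently large. Take $C=D=1$, $\zeta=0$, $L=R^{3/2}$ and $N=R$. Suppose each client makes $\tau=R^2$ unbiased gradient queries per round, each of variance at most $\sigma^2=R^2$.*

*(a) If the noise is $\mathcal N(0,\sigma^2I/d)$, error $O(\ln R/R)$ is achievable.*

*(b) If the noise may be arbitrary, every algorithm has worst-case error $\Omega\big(1/(\sqrt R\ln^2R)\big)$.*

Part (b) is the bound (1) of [4]. Appendix C derives it again only to show that it persists under our Lipschitz assumption.

## VI. Conclusion

We determined the min-max error of convex DPSGD-based federated learning under limited privacy budget and limited rounds. Because privacy noise is Gaussian, local iterations and server acceleration can be combined in a way that general noise rules out.

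The bounds differ by a factor $\Lambda^{3/2}$. The upper bound uses polynomially many local iterations, and we have not determined the least number. The lower bound requires high dimension and applies to algorithms that see the data through (2) with a fixed clipping bound.

## Appendix

We twice use the following Chernoff bound: a binomial variable $Y$ satisfies $\Pr[Y\ge k]\le2^{-k}$ whenever $k\ge6\,\mathbb EY$.

### A. Proofs of Theorem 2 and Theorem 1(a)

#### 1) Result of one round

In every call $\nu=6\Lambda/\tau$. So $s$, $Z$ and $\mu$ are the same in all calls, and $\mu\lesssim h$. Let $g$ be the value of a call at $y$, and let $e=g-\nabla H(y)$. Here $H$ is formed with the value of $\lambda$ used in that call. We claim that
$$\mathbb E\big\|\mathbb E[e\mid\text{past}]\big\|\lesssim h,\qquad\mathbb E\|e\|^2\lesssim Rh^2.\tag{10}$$

Condition on the past. Let $\bar g_i$ be the mean upload of client $i$ if it is drawn, and let $\phi$ be the fraction of exhausted clients. The Chernoff bound gives $\mathbb E\phi\le2^{-\Lambda}$. By Lemmas 1(i) and 2,
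$$\frac1N\sum_i\|\bar g_i-\nabla H_i(y)\|^2\le\mu^2+C^2\phi.$$
The right side has expectation $\lesssim h^2$, and it bounds the squared conditional bias of $g$.

The conditional variance of $g$ is at most
$$\frac{(s+\mu)^2}m+\frac{\mathbf 1[m<N]}{m}\cdot\frac1N\sum_i\|\bar g_i-\nabla M_\lambda(y)\|^2.$$
We have $\mathbf 1[m<N]/m\le1/R$. By Lemma 1(ii), the expected variance is $\lesssim s^2/m+Z^2/R+h^2\lesssim Rh^2$. This proves (10).

#### 2) Proof of Theorem 2

*Line 2.* Let $A_r=\sum_{j\le r}\gamma_j$. Then $\alpha_r=\gamma_r/A_r$ and $\lambda\gamma_r^2/(2A_r)\le1/4$. Smoothness and convexity of $H$ give
$$A_rH(w_r)\le A_{r-1}H(w_{r-1})+\gamma_r\big[H(w^*)+\langle\nabla H(y_r),z_r-w^*\rangle\big]+\tfrac14\|z_r-z_{r-1}\|^2.$$
With $g_r=\nabla H(y_r)+e_r$ the value of the $r$-th call, the projection step gives
$$\gamma_r\langle g_r,z_r-w^*\rangle\le\tfrac12\|z_{r-1}-w^*\|^2-\tfrac12\|z_r-w^*\|^2-\tfrac12\|z_r-z_{r-1}\|^2.$$
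Combine these with $\gamma_r\langle e_r,z_{r-1}-z_r\rangle\le\gamma_r^2\|e_r\|^2+\frac14\|z_r-z_{r-1}\|^2$, and sum up to $R'=R-\Lambda\ge R/2$:
$$A_{R'}\big(H(w_{R'})-H(w^*)\big)\le\frac{D^2}2+\sum_r\gamma_r^2\|e_r\|^2+\sum_r\gamma_r\langle e_r,w^*-z_{r-1}\rangle.$$

Here $A_{R'}\gtrsim R^2/\lambda=D/h$. By (10), the first sum has expectation $\lesssim R^4h^2/\lambda^2=D^2$. The second has expectation $\lesssim A_{R'}hD$. Hence $\mathbb EH(w_{R'})-H(w^*)\lesssim hD$.

Since $M_\lambda(w^*)=F^*$ and $Z^2/\lambda\le hD$, Lemma 1(ii) yields
$$\mathbb EM_\lambda(w_{R'})-F^*\lesssim hD.$$

*Line 3.* Consider a step $w^+=w-g/\lambda'$ with $\lambda'=2^j\lambda$. Let $u=w-\nabla M_{\lambda'}(w)/\lambda'$, so that $F(u)\le M_{\lambda'}(w)$. Then
$$M_{2\lambda'}(w^+)\le F(u)+\lambda'\|w^+-u\|^2\le M_{\lambda'}(w)+\frac{\|g-\nabla M_{\lambda'}(w)\|^2}{\lambda'}.$$
By (10) and Lemma 1(ii), the last numerator has expectation $\lesssim R^2h^2$. So the expected increases sum to $\lesssim R^2h^2/\lambda=hD$.

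Finally, $F\le M_{2^\Lambda\lambda}+C^2/(2^{\Lambda+1}\lambda)$ because $F$ is $C$-Lipschitz. The last term is at most $h^2/\lambda\le hD$. ∎

#### 3) Proof of Theorem 1(a)

The output $0$ has error at most $\min\{CD,LD^2\}$. So we may assume that the first minimum in (5) equals $SD/\sqrt N$.

Suppose all clients make one query per round at a common point, with $\sigma^2=RS^2$. The average answer has variance $RS^2/N$. Projected SGD then has error $\lesssim CD/\sqrt R+SD/\sqrt N$. Accelerated SGD [17] has error $\lesssim LD^2/R^2+SD/\sqrt N$.

For the third branch, run Algorithm 1 with $\tau=\tau_0$, $\sigma^2=k\tau S^2$, and
$$m=\lceil N/R\rceil\ \text{ if }R^2\le N,\qquad m=\min\{N,R\}\ \text{ otherwise}.$$
Then (3) holds, and $k\le7R$, so each client makes at most $Q$ queries. Since $mR\ge N$,
$$S^2\le s^2=3\Lambda kS^2\lesssim\Lambda^2S^2\,\frac{mR}N.$$

We bound the three terms of (9).

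- If $R^2\le N$, then $s\lesssim\Lambda S$ and $b\lesssim\Lambda^3\bar S^2$. Otherwise $m\le R$ and $b\lesssim\Lambda s^2\lesssim\Lambda^3S^2R^2/N$. In both cases $Z/R\lesssim\zeta/R+\Lambda^{3/2}(\bar S/R+S/\sqrt N)$.
- The second term is $\lesssim\Lambda S/\sqrt N$.
- We have $s\lesssim\Lambda S\sqrt R$. The choices of $\Lambda$ and $\tau_0$ therefore make the third term $\lesssim\Lambda^{3/2}S/\sqrt N$.

The best of these algorithms has error $\lesssim\Lambda^{3/2}\Phi$. ∎

### B. Proof of Theorem 1(b)

Let $T=R+1$, and let $v_1,\dots,v_T$ be uniformly random orthonormal vectors. In this appendix $x_j=\langle v_j,x\rangle$, and $P_k$ is the projection onto the orthogonal complement of $v_1,\dots,v_k$. Every record of client $i$ will have loss $F_i$.

Suppose $x$ is independent of $v_{k+1},\dots,v_T$ given $v_1,\dots,v_k$. Then for $j>k$, $0<q\le1$ and $d\ge2T$,
$$\Pr\big[|x_j|>q\|P_Tx\|\big]\le2e^{-dq^2/8}.\tag{11}$$
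Indeed, unless $P_kx=0$, the ratio $x_j/(x_j^2+\|P_Tx\|^2)^{1/2}$ is distributed as a coordinate of a uniform unit vector in dimension $d-T+1$. So (11) follows from the usual bound on spherical caps.

#### 1) Key lemma

Fix $\beta\ge1$, positive numbers $\omega,\kappa,\rho_{\min}$, and a set $J\subseteq\{1,\dots,T\}$. Let $\ell_j$ be an affine function of $x_1,\dots,x_j$. Assume that the linear part of $x\mapsto(\ell_j(x))_j$ has operator norm at most $2$. For $0\le k\le T$ define
$$\Psi_k(x,\rho)=\frac\rho2+\frac1{2\rho}\Big[\|x\|^2-\sum_{j\le k}(|x_j|-\omega\rho)_+^2+\beta\sum_{j\in J,\,j\le k}(\ell_j(x)-\kappa\rho)_+^2\Big],$$
$$f_k(x)=\min_{\rho\ge\rho_{\min}}\Psi_k(x,\rho).$$
Let $\rho_k(x)$ be the least minimizer. The first two terms in the bracket form the wall. The function $f_k$ depends only on $v_1,\dots,v_k$.

**Lemma 3.** *The function $f_k$ is convex and $(5\beta/\rho_{\min})$-smooth. Fix $x$, let $\rho=\rho_k(x)$, and put $p_j=\beta(\ell_j(x)/\rho-\kappa)_+$ for $j\in J$, $j\le k$. Then:*

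*(i) $\|P_kx\|\le\rho\le2f_k(x)$ and $\sum_j(2\kappa p_j+p_j^2/\beta)\le1$.*

*(ii) $\nabla f_k(x)=\nabla_x\Psi_k(x,\rho)$, and this vector is within distance $1$ of $\sum_jp_j\nabla\ell_j$.*

*(iii) $\|\nabla f_k(x')-\nabla f_k(x)\|\le(10\beta/\rho)\|x'-x\|$ for all $x'$.*

*(iv) If $|x_j|\le\omega\rho$ for all $j>k$, and $\ell_j(x)\le\kappa\rho$ for all $j\in J$ with $j>k$, then $\nabla f_T(x)=\nabla f_k(x)$.*

*(v) If $P_Tx=0$ and all $\ell_j(x)\le0$, then $f_T(x)\le\rho_{\min}/2+\omega\sum_j|x_j|$.*

The lemma is proved in part 5) below. In both of our instances, setting $P_Tx$ to zero and clamping every $x_j$ to $[0,D/\sqrt T]$ does not increase $\Psi_T$. So Assumption 3 holds.

#### 2) The cost of privacy noise

Let $J=\{1,\dots,T\}$ and $\beta\in[1,T]$. Set
$$\ell_j(x)=a_j-x_j,\qquad a_j=\Big(1-\frac1T\Big)^{j-1}\frac D{\sqrt T},$$
$$\kappa=\sqrt{\frac{3T}\beta},\qquad\omega_1=\frac1{\beta\kappa},\qquad\omega=\frac1{100\kappa T},\qquad\rho_{\min}=\frac D{24\kappa\sqrt T}.$$
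Note that $\omega\le\omega_1<1$ and $\kappa/T=3\omega_1$.

All clients have the loss $F=Gf_T$, where $G>0$ is chosen below. By Lemma 3, $\sum_jp_j\le1/(2\kappa)$. So $F$ is $2G$-Lipschitz and $(208G\sqrt\beta\,T/D)$-smooth.

Call $x$ *$r$-good* if
$$|x_r|\le\omega_1\|P_Tx\|\qquad\text{and}\qquad|x_j|\le\omega\|P_Tx\|\ \text{ for all }j>r.\tag{12}$$

**Step 1: an $r$-good point satisfies $\nabla f_T(x)=\nabla f_r(x)$.**

Let $\rho=\rho_r(x)\ge\|P_Tx\|$. Lemma 3(i) gives $\ell_r(x)/\rho\le\kappa+p_r/\beta\le\kappa+\omega_1/2$. Hence
$$a_r/\rho\le\kappa+3\omega_1/2.\tag{13}$$
For $j>r$ it follows that
$$\ell_j(x)/\rho\le(1-1/T)(\kappa+3\omega_1/2)+\omega\le\kappa.$$
Now apply Lemma 3(iv).

**Step 2: the signal about $v_r$ is weak.** We construct a map $g_r$, depending only on $v_1,\dots,v_{r-1}$, such that
$$\|\nabla f_r(x)-g_r(x)\|\le17\beta\omega_1\qquad\text{whenever }|x_r|\le\omega_1\|P_Tx\|.\tag{14}$$

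Let $x'$ have the same first $r-1$ coordinates as $x$, and let $x'_r=0$. Let $P_rx'$ have length $\|P_{r-1}x\|$ and the direction of $P_rx$, chosen arbitrarily if $P_rx=0$. Then $\|x-x'\|\le\sqrt2|x_r|$.

The number $\rho'=\rho_r(x')$ is determined by $x_1,\dots,x_{r-1}$ and $\|P_{r-1}x\|$. It is at least $\|P_{r-1}x\|$. Define $g_r(x)=\nabla_x\Psi_{r-1}(x,\rho')$, with $\rho'$ held fixed in the differentiation. By Lemma 3(ii),
$$\nabla f_r(x')-g_r(x)=\frac{x'-x}{\rho'}-p_rv_r,\qquad0\le p_r\le\frac1{2\kappa}=\frac{\beta\omega_1}2.$$
Under the hypothesis of (14), $\|x-x'\|/\rho'\le\sqrt2\,\omega_1$. Lemma 3(iii), applied at $x'$, gives $\|\nabla f_r(x)-\nabla f_r(x')\|\le10\sqrt2\,\beta\omega_1$. Adding these bounds proves (14).

**Step 3: all queries are good.** Assume $G\beta\le S/68$. Consider the *ideal run*, in which the queries of round $r$ are answered with $G\nabla f_r$ plus the same noise as in the real run.

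Its queries in round $r$ depend on the hidden vectors only through $v_1,\dots,v_r$. By (11), each violates the second condition in (12) with probability at most $2Te^{-d\omega^2/8}$.

For the first condition, fix a client and a round $r$. Let $\mathcal E$ be the event that one of its queries in this round violates that condition. Let $\mathbb P$ denote the ideal run. Let $\mathbb P'$ denote the run in which this client is instead answered with $Gg_r$ plus noise in round $r$. Under $\mathbb P'$ its queries depend on the hidden vectors only through $v_1,\dots,v_{r-1}$. So (11) gives
$$\mathbb P'(\mathcal E)\le2Qe^{-d\omega_1^2/8}.$$

Condition on all $v_j$, the earlier rounds and the algorithm's own randomness. Stop the client just before its first violating query is answered. Let $\mathcal L$ be the likelihood ratio $d\mathbb P/d\mathbb P'$ of the stopped answers. By (14), the two Gaussian means at each answered query differ by a vector $\delta_t$ of norm at most $S\omega_1/4$.

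Now $\mathcal L^2\exp(-d\sum_t\|\delta_t\|^2/\sigma_t^2)$ is the likelihood ratio for the shifts $2\delta_t$, so it has mean $1$ under $\mathbb P'$. By (3),
$$\mathbb E'\mathcal L^2\le e^{d\omega_1^2/16}.$$
Removing the conditioning and applying Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\le\big(\mathbb E'\mathcal L^2\cdot\mathbb P'(\mathcal E)\big)^{1/2}\le\sqrt{2Q}\,e^{-d\omega_1^2/32}.$$

The ideal output depends on the hidden vectors only through $v_1,\dots,v_{T-1}$, so (11) applies to it too. We have $\omega_1\ge\omega\gtrsim T^{-3/2}$. For large $c_0$, a union bound shows that with probability at least $1/2$ every query of every round $r$ is $r$-good and the output is $T$-good. On this event, Step 1 shows that the real and ideal runs coincide.

**Step 4: the error.** For a $T$-good output $\hat w$, (13) gives $\rho_T(\hat w)\ge a_T/(2\kappa)$. Since $a_T\ge D/(3\sqrt T)$, Lemma 3(i) yields
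$$f_T(\hat w)\ge\frac D{12\kappa\sqrt T}.$$
Lemma 3(v), at the point $\sum_ja_jv_j$, gives $\min f_T\le D/(32\kappa\sqrt T)$. Therefore, with probability at least $1/2$,
$$F(\hat w)-F^*\ge\frac{G\sqrt\beta\,D}{35\,T}.\tag{15}$$

Choose
$$\beta=\min\{T,\max\{1,S/C\}\},\qquad G=\min\Big\{\frac S{68\beta},\ \frac C2,\ \frac{LD}{208\sqrt\beta\,T}\Big\}.$$
Assumptions 1–4 then hold, and $G\sqrt\beta\gtrsim\min\{\bar S,\ C\sqrt T,\ LD/T\}$. So for some fixed choice of the $v_j$, the error is
$$\gtrsim\min\Big\{\frac{\bar SD}R,\ \frac{CD}{\sqrt R},\ \frac{LD^2}{R^2}\Big\}.\tag{16}$$

#### 3) The cost of heterogeneity

Now take $\ell_j(x)=x_{j-1}-x_j$, with the convention $x_0=D/\sqrt T$. Set
$$\beta=1,\qquad\omega=\frac1{100T^{3/2}},\qquad\kappa=2\omega,\qquad\rho_{\min}=\frac D{50T}.$$
Odd-numbered clients have the loss $Gf_T$ with $J$ the odd indices. Even-numbered clients use the even indices. Each group contains at least a third of the clients.

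By Lemma 3, these losses are $3G$-Lipschitz and $(250GT/D)$-smooth. So Assumptions 1–4 hold with $G=\min\{\zeta/3,\ LD/(250T)\}$.

In the ideal run, a client in round $r$ is answered using $f_k$, where $k\in\{r-1,r\}$ is chosen so that $k+1\notin J$. Its queries then depend on the hidden vectors only through $v_1,\dots,v_k$. By (11), with probability at least $1/2$ every query has $|x_j|\le\omega\|P_Tx\|$ for all $j>k$, and the output has $|\hat w_T|\le\omega\|P_T\hat w\|$. Every $j\in J$ above $k$ is at least $k+2$. So Lemma 3(iv) applies, and the real and ideal runs coincide.

Let $\rho^{\rm o}$ and $\rho^{\rm e}$ be the values of $\rho_T(\hat w)$ for the two groups. For either group, Lemma 3(i) and Cauchy–Schwarz give $\sum_{j\in J}\ell_j(\hat w)\le(\kappa T+\sqrt T)\rho$. The sum of all $\ell_j(\hat w)$ is $D/\sqrt T-\hat w_T$. Hence
$$\rho^{\rm o}+\rho^{\rm e}\ge\frac D{2T},\qquad F(\hat w)\ge\frac{GD}{12T}.$$
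Lemma 3(v), at the point $\sum_j(D/\sqrt T)v_j$, gives $F^*\le GD/(50T)$. The error is therefore
$$\gtrsim\min\Big\{\frac{\zeta D}R,\ \frac{LD^2}{R^2}\Big\}.\tag{17}$$

#### 4) Completion of the proof

When all clients share one loss, a single client can simulate the whole algorithm in one round. It needs $NQ$ queries and the budget (3) with $S/\sqrt N$ in place of $S$. The proof of (16) did not use $N\ge2$. Applying (16) to this client with $R=1$ gives error
$$\gtrsim\min\{SD/\sqrt N,\ CD,\ LD^2\}.\tag{18}$$
The sum of (16), (17) and (18) is at least $\Phi$, so one of them is at least $\Phi/3$. ∎

#### 5) Proof of Lemma 3

Let $\mathrm{hub}(q)=\frac12\big(q^2-(|q|-\omega)_+^2\big)$. This Huber function is convex, $1$-smooth, and lies between $0$ and $\omega|q|$. We can write
$$\Psi_k=\frac\rho2+\frac{\|P_kx\|^2}{2\rho}+\sum_{j\le k}\rho\,\mathrm{hub}\Big(\frac{x_j}\rho\Big)+\frac\beta2\sum_{j\in J,\,j\le k}\rho\Big(\frac{\ell_j(x)}\rho-\kappa\Big)_+^2.$$
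Each term is the perspective of a nonnegative convex function, composed with an affine map. So $\Psi_k$ is jointly convex, $f_k$ is convex, and $\Psi_k\ge\rho/2$. Taking $\rho=\rho_{\min}$ gives (v).

At a minimizer $\partial_\rho\Psi_k\ge0$. Written out, this is
$$\frac{\|P_kx\|^2}{\rho^2}+\sum_{j\le k}\min\Big\{\frac{x_j^2}{\rho^2},\omega^2\Big\}+\sum_j\Big(2\kappa p_j+\frac{p_j^2}\beta\Big)\le1,\tag{19}$$
which proves (i).

For any minimizer $\rho$, the $(5\beta/\rho)$-smooth function $\Psi_k(\cdot,\rho)$ lies above $f_k$ and touches it at $x$. Since $f_k$ is convex, it is differentiable at $x$, and
$$\nabla f_k(x)=\frac{P_kx}\rho+\sum_{j\le k}\mathrm{hub}'\Big(\frac{x_j}\rho\Big)v_j+\sum_jp_j\nabla\ell_j.$$
By (19), the first two terms together have norm at most $1$. This proves (ii).

The same comparison shows that the convex function $B(y)=f_k(y)-f_k(x)-\langle\nabla f_k(x),y-x\rangle$ satisfies
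$$0\le B(y)\le\frac{5\beta}{2\rho}\|y-x\|^2.$$
This gives the smoothness claim. Now let $q=\|x'-x\|$, and move from $x'$ a distance $q$ in the direction of $\nabla B(x')$. Convexity gives $q\|\nabla B(x')\|\le\frac{5\beta}{2\rho}(2q)^2$, which is (iii).

Under the hypothesis of (iv), every term of $\Psi_T-\Psi_k$ vanishes at $(x,\rho)$, together with its gradient in $(x,\rho)$. So $\rho$ also minimizes the convex function $\Psi_T(x,\cdot)$ on $[\rho_{\min},\infty)$, and the two gradients agree. ∎

### C. Proof of Theorem 4

(a) Apply Theorem 2 with $m=N$ and $\Lambda=\lceil2\log_2R\rceil$. Then $s=\sqrt{3\Lambda}$ and $h\lesssim\Lambda/R$.

(b) Let $k=\lceil\log_2(4NR)\rceil+6$ and $T=Rk+1$. Use the instance of Appendix B, part 2), with
$$\beta=T,\qquad G=\min\Big\{\frac12,\ \frac L{208T^{3/2}}\Big\}.$$
The oracle returns $\tau\nabla F(x)$ with probability $1/\tau$, which we call a success, and returns $0$ otherwise. It is unbiased and has variance at most $4G^2\tau\le\sigma^2$.

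By the Chernoff bound, with probability at least $3/4$ no client has more than $k$ successes in any round. Condition on such an outcome of the oracle's coins. Give a client's $j$-th success in round $r$ the level $l=(r-1)k+j$. In the ideal run, answer it using $f_l$.

A query of level $l$ then depends on the hidden vectors only through $v_1,\dots,v_{l-1}$. By (11) alone, with probability at least $1/2$ every such query is $l$-good and the output is $T$-good. Step 1 and inequality (15) did not use the condition on $G\beta$. They give error
$$\gtrsim\frac G{\sqrt T}\gtrsim\frac1{\sqrt R\,\ln^2R}.\qquad∎$$
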